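# Sampling vs Any Sketch: Flow Sampling Simulates Every One-Pass Method, up to a Small Fraction of the Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—Comparisons of sampling and sketching for the flow size distribution have so far set one scheme against another. We compare flow sampling with all one-pass methods at once. Suppose flows have at most $W$ packets. From a uniform sample of $O(S/\varepsilon)+\tilde O(\varepsilon^{-3}\log W)$ flows, one can approximately reproduce the output of any $S$-bit method on traffic whose flow size distribution is within total variation distance $\varepsilon$ of the true one. The method need not be linear and need not support deletions. Hence flow sampling matches every method that is correct for all packet orders, on every task that tolerates a perturbation of size $\varepsilon$. The rate $S/\varepsilon$ is optimal up to a factor $\log S$. For algorithms that do support deletions, we obtain a similar simulation for any number of passes and for tasks that depend on flow identities. The simulations are information theoretic, with no bound on decoding time.**

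## I. Introduction

A router that cannot keep a counter for every flow can follow a few flows exactly, as in *flow sampling* (FS) [2]. It can also let all flows share a small data structure, as in the counter array of Kumar et al. [3]. Tune and Veitch [1] asked which of these paradigms, sampling or sketching, is intrinsically more informative about the flow size distribution. They compared the Fisher information of the two schemes and found them close.

That comparison does not settle the question about paradigms. The counter array is one sketch among many. Moreover, Fisher information describes local estimation with a fixed number of parameters, and does not cover tests of a distribution with more parameters than the router has counters. On such a task, a method that sees every packet might be far better than one that ignores almost every flow.

We show that it cannot be, provided the task is insensitive to changes in a small fraction $\varepsilon$ of the flows. Our findings are as follows.

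1. Every one-pass method with $S$ bits can be simulated from $O(S/\varepsilon)+\tilde O(\varepsilon^{-3}\log W)$ uniformly sampled flows, at the price of perturbing the flow size distribution by $\varepsilon$ (Theorem 1). The bound does not depend on the number of flows or on the task.
2. Some linear sketches require $\Omega(S/(\varepsilon\log S))$ sampled flows (Theorem 2). For large $S$, the best possible sketch is thus worth about $1/\varepsilon$ sampled flows per bit.
3. If the algorithm also handles deletions, with counts that may become negative, then $P$ passes with $S$ bits can be simulated by reading $O(P(PS+\log(1/\varepsilon))/\varepsilon)$ counts adaptively. Again an $\varepsilon$ fraction of the counts is corrupted (Theorem 3).

Theorem 1 turns lower bounds on sample size into lower bounds on memory. For example, with enough flows, estimating the distance between the flow size distribution and the uniform distribution to a small constant error takes $\Omega(W/\log W)$ bits.

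Two restrictions apply throughout. The simulation chooses the packet order, so it transfers only guarantees that hold for every order, as those of the counter array do. It also says nothing useful about tasks decided by a handful of flows, such as finding heavy hitters.

Earlier optimality results concern given schemes or given families of statistics. Fisher information has been used to rank sampling methods [4] and to optimize a hybrid of FS and the counter array [5]. Chen, Indyk and Woodruff [6] determine the memory needed to estimate the flow size histogram under two error criteria. Braverman and Chestnut [7] show that sampling is nearly optimal for sums of nonincreasing functions of the flow sizes. Universal sketches are known for symmetric norms [8] and for broad classes of moments [9]. Memory-limited distribution testing [10] is a different model, in which each observation arrives whole and is not spread over interleaved packets.

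The closest general results convert streaming algorithms into linear sketches [11], [12], [13]. They need deletions or modular updates, and such conversions can fail on restricted streams [14]. We know of no earlier theorem that converts an arbitrary insertion-only algorithm into a uniform sample of comparable size.

Several ingredients are borrowed. Splitting the input into random additive shares and conditioning on the intermediate memory states is the approach of Hosseini, Lovett and Yaroslavtsev [12]. The scan in Lemma 2 is a sample-and-prune argument [15], related to the pinning lemma [16]. The multiplication of biases under convolution is standard [17], and the phase-by-phase simulation in Theorem 3 follows the pattern of lifting theorems [18]. Our contribution is to make shares work with nonnegative, bounded packet counts, and to show that the few flows a method can follow are covered by one uniform sample.

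Section II gives the model and two lemmas, and Section III contains the comparison theorems. Section IV draws consequences for estimation, and Section V concludes.

## II. Information Analysis

### A. Traffic Model and Simulation

There are $N$ flows, with keys in $[N]=\{1,\dots,N\}$ and sizes $z\in[W]^N$. As in [1], $N$ is known and $z$ is deterministic. The flow size distribution $\theta(z)$ is the empirical distribution of the $z_i$. A *stream* $\sigma$ with sizes $z$ is any sequence in which key $i$ occurs $z_i$ times, and we write $\theta(\sigma)=\theta(z)$.

An *$S$-bit method* $\mathcal A$ reads the stream once and is in one of at most $2^S$ states between packets. Its updates and its output $\mathcal A(\sigma)$ may use unlimited computation and free random coins, including ideal hash functions. When we cut a stream into batches, each batch gets its own supply of fresh coins. After all coins are fixed, the state following a batch is a function of that batch and the preceding state.

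The method $\mathrm{FS}_n$ returns the sizes of $\min(n,N)$ flows chosen uniformly without replacement. We write $d$ for total variation distance, applied to random variables through their laws, and $D$ for Kullback–Leibler divergence in nats. The letter $C$ denotes absolute constants.

The following notion is a tolerant version of Le Cam's comparison of experiments [19].

*Definition:* $\mathrm{FS}_n$ *$(\varepsilon,\delta)$-simulates* $\mathcal A$ if there is a randomized map $\mathrm{Sim}$ with the following property. For every $z\in[W]^N$ there is a random stream $\sigma$, independent of the coins of $\mathcal A$ and having $N$ flows with sizes in $[W]$, such that
$$d(\theta(\sigma),\theta(z))\le\varepsilon\ \text{ always},\qquad d\big(\mathrm{Sim}(\mathrm{FS}_n(z)),\mathcal A(\sigma)\big)\le\delta .$$

We will use one concentration inequality repeatedly. Let $\hat p$ be the frequency of an event of probability $p$ in $m$ draws, made with or without replacement. Then
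$$\Pr\big(|\sqrt{\hat p}-\sqrt p|\ge\kappa\big)\le 2e^{-m\kappa^2}.\tag{1}$$
This follows from Hoeffding's relative entropy bound [20, Theorems 1 and 4], because the divergence between Bernoulli laws with means $a$ and $p$ is at least $(\sqrt a-\sqrt p)^2$.

### B. Masking a Flow Size

In a finite group, adding a uniform element hides a value perfectly. No distribution on the integers does this. Perfect hiding becomes possible if the value may first be changed with small probability.

*Lemma 1:* Let $\eta,\gamma\in(0,1/2]$. There is a positive integer $\rho\le C\eta^{-1}\log(1/\gamma)$ such that, for every integer $b\ge1$, there are a symmetric probability law $\mu$ on $\mathbb Z$ and probability laws $T_0,\dots,T_{b-1}$ on $\mathbb Z$ with

1. $T_u(u)\ge1-\eta$ for every $u$;
2. $T_u*\mu$ the same for every $u$;
3. $\mu\{|x|>\rho b\}\le\gamma$.

The proof uses classical band-limited kernels and is given in Appendix A.

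### C. What a Small Memory Retains

Fix $\mu$ and $T_u$ as in Lemma 1, and a finite ordered set $I$. Let $X^1,\dots,X^k$, with $k\ge2$, be independent random vectors in $\mathbb Z^I$ whose laws $f_j$ satisfy $D(f_j\|\mu^I)<\infty$. Later, $f_j$ will be the law of a mask given the memory states.

For $i\in U\subseteq I$, put
$$F(U)=\frac1k\sum_{j=1}^k D\big(f_j|_U\,\big\|\,\mu^U\big),\qquad a_i(U)=F(U)-F(U\setminus\{i\}),$$
where $f_j|_U$ is the marginal on $U$. By the chain rule,
$$a_i(U)=\frac1k\sum_{j=1}^k \mathbb E\,D\Big(\mathrm{law}\big(X^j_i\mid X^j_{U\setminus\{i\}}\big)\,\Big\|\,\mu\Big).\tag{2}$$
Thus $a_i(U)\ge0$. By convexity of divergence, $a_i(U)$ is nondecreasing in $U$.

Given a set $E\subseteq I$ of *erased* indices, scan $I$ in order and define
$$a_i=a_i\big(I\setminus\{l\in E:l<i\}\big).$$
Call $i$ *live* if $a_i\ge1/8$. Whether $i$ is live depends only on the laws $f_j$ and on the erasures before $i$.

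*Lemma 2:*

(a) At most $8F(I)$ indices are both live and erased.

(b) If indices are erased independently with probability $p$, then $\mathbb E\sum_i a_i\le F(I)/p$.

(c) Fix $E$. Let $Z$ have independent integer coordinates and be independent of the $X^j$, and put
$$Y=\Big(Z_l-\sum_jX^j_l\Big)_{l\in I\setminus E}.$$
Let $i\notin E$ be an index that is not live. Changing the law of $Z_i$ from a translate of $T_u$ to the same translate of $T_{u'}$ changes the law of $Y$ by at most $8\cdot2^{-k}a_i$ in total variation.

*Proof:* The sum over erased indices telescopes:
$$\sum_{i\in E}a_i=F(I)-F(I\setminus E)\le F(I).$$
This gives (a). It also gives (b), since $a_i$ is independent of the event $i\in E$.

For (c), let $U=I\setminus E$, and condition on $Z$ and on every $X^j$ at the coordinates in $U\setminus\{i\}$. This fixes all of $Y$ except $Y_i$. Let $g_j$ be the conditional law of $-X^j_i$. Up to translation, the two conditional laws of $Y_i$ differ by
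$$(T_u-T_{u'})*g_1*\cdots*g_k=(T_u-T_{u'})*(g_1-\mu)*\cdots*(g_k-\mu).$$
The equality holds because $(T_u-T_{u'})*\mu=0$. The conditional total variation distance is therefore at most $\prod_j\|g_j-\mu\|_1$.

These factors are independent, because $g_j$ depends only on $X^j$. Apply Pinsker's and Jensen's inequalities to each factor, using the symmetry of $\mu$. The arithmetic–geometric mean inequality and (2) then give
$$\mathbb E\prod_j\|g_j-\mu\|_1\le(2a_i(U))^{k/2}\le(2a_i)^{k/2}\le 2a_i\,4^{1-k/2}.$$
The second step uses monotonicity in $U$, and the third uses $a_i<1/8$. ■

## III. Comparison

### A. Flow Sampling Against All One-Pass Methods

*Theorem 1:* Let $W\ge2$, $S\ge1$ and $\varepsilon,\delta\in(0,1/2]$. Put $w=\lceil\log_2W\rceil$ and $\Lambda=\log_2(Sw/(\varepsilon\delta))$. There is an integer
$$n\le C\left(\frac S\varepsilon+\frac{\Lambda^3\log W}{\varepsilon^3}\right)$$
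such that, for every $N$, $\mathrm{FS}_n$ $(\varepsilon,\delta)$-simulates every $S$-bit method.

The stream we construct sends several random batches of packets for each flow, followed by a closing batch that brings the flow to its intended size. A small fraction of the flows are dummies, whose size is never corrected. The method cannot recognize dummies before the closing batch, and by Lemma 2(a) it can follow only about $S$ of them. It therefore follows only about $S/\varepsilon$ real flows, and the sample supplies these.

*Proof:* Set
$$\eta=\varepsilon/9,\qquad k=\lceil\log_2(32Sw/(\eta\delta))\rceil,\qquad\gamma=\eta/(kw),$$
and take $\rho$ from Lemma 1. Then set
$$\Gamma=4k\rho,\qquad B=6\Gamma w,\qquad \ell=\ln(32B/\delta),\qquad K=8(S+\ell),$$
$$m=\left\lceil\frac{4(K+\ell)}\eta+\frac{100B\ell}{\eta^2}\right\rceil,\qquad\kappa=\sqrt{\ell/m},\qquad n=2m.$$
We have $k,\ell=O(\Lambda)$ and $B=O(\Lambda^2w/\varepsilon)$, so $n$ obeys the stated bound.

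If $N\le n$, the sample reveals $\theta(z)$, and we run $\mathcal A$ on a fixed stream with that distribution. Assume $N>n$. Since $N$ is known, $\mathrm{FS}_n$ can generate two independent samples of $m$ flows, each drawn without replacement. We call them the *pilot* and the *main sample*.

**Step 1: Cells.** The *level* of a size $v\in[W]$ is the largest integer $\lambda\ge1$ with
$$\min(v-1,\,W-v)\ge\Gamma2^\lambda,$$
or $0$ if there is none. Let $L\le w$ be the highest level that occurs.

Level $0$ contains at most $4\Gamma$ sizes, and each forms a *cell* by itself. A level $\lambda\ge1$ is a union of two intervals with at most $\Gamma2^\lambda$ sizes each. Cut it into at most $2\Gamma$ cells, each consisting of at most $2^\lambda$ consecutive sizes. There are at most $B$ cells in all.

Let $\mu_\lambda$ and $T^\lambda_u$ be the laws of Lemma 1 for $b=2^\lambda$. Put
$$R_\lambda=\rho2^\lambda,\qquad H_\lambda=k(R_1+\dots+R_\lambda),\qquad H_0=0.$$
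Since $2H_\lambda\le\Gamma2^\lambda$, every size $v$ of level $\lambda$ satisfies
$$1+2H_\lambda\le v\le W-2H_\lambda.\tag{3}$$

**Step 2: Labels.** Write $\theta(\beta)$ for the true mass of a cell $\beta$, and $\hat\theta(\beta)$ for its frequency in the pilot. Define a law $\pi$ on the cells and one extra symbol $\bot$ by
$$\pi(\beta)=(1-\eta)\Big(\sqrt{\hat\theta(\beta)}-4\kappa\Big)_+^2,\qquad\pi(\bot)=1-\sum_\beta\pi(\beta)\ge\eta .$$
We call the $N$ keys of the stream under construction *slots*. Give the slots independent labels with law $\pi$. A slot labelled $\bot$ is a *dummy* and has level $L$. Any other slot has the level of its cell. Let $I_\lambda$ be the set of slots of level at least $\lambda$.

Let $G$ be the event that, for every cell, the square root of its frequency is within $\kappa$ of

- $\sqrt{\theta(\beta)}$ in the pilot and in the main sample, and
- $\sqrt{\pi(\beta)}$ among the labels.

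By (1), $\Pr(G^c)\le6Be^{-\ell}$.

On $G$, every cell with $\pi(\beta)>0$ satisfies $\sqrt{\theta(\beta)}\ge\sqrt{\pi(\beta)}+3\kappa$. Such a cell therefore has at least as many true flows as slots, and
$$\text{the main sample contains at least } m\pi(\beta)+4\ell\text{ flows from }\beta.\tag{4}$$
The pilot's part of $G$ alone gives $\pi(\beta)\ge(1-\eta)\big(\theta(\beta)-10\kappa\sqrt{\theta(\beta)}\big)$. By Cauchy–Schwarz it then implies
$$\pi(\bot)\le\eta+10\kappa\sqrt B\le2\eta.\tag{5}$$

**Step 3: The stream.** For each cell $\beta$, assign distinct true flows from $\beta$ uniformly at random to the slots labelled $\beta$. Let $v_i$ be the size assigned to slot $i$. If the cell has too few flows, which does not happen on $G$, set $v_i=\min\beta$ for all its slots.

For a slot in a cell $\beta$ of level $\lambda\ge1$, draw $Z_i$ independently so that $Z_i-\min\beta$ has law $T^\lambda_{v_i-\min\beta}$. At level $0$, put $Z_i=v_i$. Also draw independent masks $X_i^{\lambda,j}\sim\mu_\lambda$ for all $i\in[N]$, $\lambda\in[L]$ and $j\in[k]$.

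The stream $\sigma_0$ begins with *masking batches* $(\lambda,j)$ in lexicographic order. For each $i\in I_\lambda$, batch $(\lambda,j)$ contains $R_\lambda+X_i^{\lambda,j}$ packets of slot $i$, with this number clipped to $[0,2R_\lambda]$.

A *closing batch* follows, in which each dummy receives one packet. For any other slot $i$, of level $\lambda$, put
$$Y_i=Z_i-\sum_{\lambda'=1}^{\lambda}\sum_{j=1}^kX_i^{\lambda',j}.$$
This slot receives $Y_i-H_\lambda$ packets, clipped to $[1,W-2H_\lambda]$. Within every batch, packets are sorted by key.

A slot of level $\lambda$ receives between $0$ and $2H_\lambda$ packets in the masking batches. Hence all final sizes lie in $[W]$.

Suppose slot $i$ is not a dummy, $Z_i=v_i$, and $|X_i^{\lambda,j}|\le R_\lambda$ for all $\lambda$ and $j$. By (3), no clipping occurs, so the final size is exactly $v_i$.

We can generate the $Z_i$ from independent uniform variables so that $Z_i=v_i$ whenever the $i$th variable exceeds $\eta$. Given a pilot satisfying (5), the exceptional slots are then covered by independent events of a common probability at most $2\eta+\eta+kL\gamma\le4\eta$. By (1), except with probability $2e^{-\ell}$, their fraction is at most $(2\sqrt\eta+\kappa)^2\le\varepsilon$. On $G$, the remaining slots carry the sizes of distinct true flows. Therefore
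$$\Pr\big(d(\theta(\sigma_0),\theta(z))>\varepsilon\big)\le(6B+2)e^{-\ell}\le\delta/4.\tag{6}$$

Let $\sigma=\sigma_0$ outside this event, and let $\sigma$ be a fixed stream with sizes $z$ on it. The construction uses nothing about $\mathcal A$ except $S$.

**Step 4: Requested slots.** Fix the pilot and the coins of $\mathcal A$. Run $\mathcal A$ and record its state after each masking batch.

Given $I_\lambda$ and the preceding state, the state after batch $(\lambda,j)$ is a function of $X^{\lambda,j}|_{I_\lambda}$ that takes at most $2^S$ values. Let $A_{\lambda,j}$ be the preimage of the recorded state, and let $f_{\lambda,j}$ be $\mu_\lambda^{I_\lambda}$ conditioned on $A_{\lambda,j}$. Then
$$D\big(f_{\lambda,j}\,\big\|\,\mu_\lambda^{I_\lambda}\big)=\ln\frac1{\mu_\lambda^{I_\lambda}(A_{\lambda,j})}.\tag{7}$$
There are at most $2^S$ preimages. So (7) has mean at most $S$, and it exceeds $S+\ell$ with probability at most $e^{-\ell}$.

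We need two independence properties.

* **(P1)** Given all labels and all recorded states, the vectors $X^{\lambda,j}|_{I_\lambda}$ are independent with laws $f_{\lambda,j}$. This holds because the conditioning event is the product of the sets $A_{\lambda,j}$.
* **(P2)** Given $I_1,\dots,I_\lambda$ and the states recorded up to the end of level $\lambda$, the labels in $I_\lambda$ are independent. Each has law $\pi$ conditioned on having level at least $\lambda$. This holds because those batches depend on the labels only through $I_1,\dots,I_\lambda$.

For each $\lambda\ge1$, perform the scan of Section II-C on $I_\lambda$, with the laws $f_{\lambda,1},\dots,f_{\lambda,k}$ and with the dummies as the erased set. Denote the resulting numbers by $a_i^\lambda$. By (P2), the erasures are independent given these laws, and their probability is at least $\eta$. Lemma 2(b) gives
$$\mathbb E\sum_{i\in I_\lambda}a_i^\lambda\le S/\eta.\tag{8}$$

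A slot is *requested* if it is not a dummy, has level $\lambda\ge1$, and is live in the scan of level $\lambda$.

**Step 5: The main sample covers the requests.** Fix a cell $\beta$ of level $\lambda\ge1$ with $\pi(\beta)>0$, and let $Q_\beta$ be the number of its requested slots. Put
$$x=\min\Big(1,\frac{\pi(\bot)}{2\pi(\beta)}\Big),\qquad y=\frac{x\,\pi(\beta)}{\pi(\bot)}\le\frac12 .$$
Form a running product during the scan of $I_\lambda$. Multiply by $1+x$ at each live slot labelled $\beta$, and by $1-y$ at each live dummy.

Liveness is decided before a slot's label is examined, and $x\pi(\beta)=y\pi(\bot)$. By (P2), the product is a martingale with mean one. Its final value is thus at most $e^\ell$, except with probability $e^{-\ell}$.

Suppose this bound holds and all the divergences (7) are at most $S+\ell$. By Lemma 2(a), there are at most $K$ live dummies. Using $\ln(1+x)\ge x/2$ and $-\ln(1-y)\le2y$, we get $Q_\beta x/2\le2yK+\ell$. Hence
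$$Q_\beta\le\frac{4(K+\ell)\pi(\beta)}\eta+2\ell\le m\pi(\beta)+2\ell .$$

Let $G'$ be the event that $G$ holds and the main sample contains at least $Q_\beta$ flows from every cell $\beta$. Comparing the last bound with (4), we obtain
$$\Pr(G'\text{ fails})\le(7B+kL)e^{-\ell}\le\delta/4.\tag{9}$$

**Step 6: The simulator.** From the pilot, $\mathrm{Sim}$ draws labels and masks, runs $\mathcal A$ on the masking batches, and finds the requested slots. None of this involves the sizes $v_i$.

It fills the requested slots of each cell with that cell's flows from the main sample, in sample order, and aborts if there are too few. Every other slot of the cell gets the size $\min\beta$. It then draws $Z$, forms the closing batch as in Step 3, and returns the output of $\mathcal A$.

Couple this with the run on $\sigma_0$ as follows. Take a uniformly random ordering of all true flows, whose first $m$ entries form the main sample. Within each cell, assign flows in this order, first to the requested slots and then to the others. Given the pilot, labels, masks and coins, this is a uniform assignment, as Step 3 requires. On $G'$, the two runs use the same sizes at all requested slots and at all slots in cells of level $0$.

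Now condition on the pilot, coins, ordering, labels and recorded states, and suppose $G'$ holds. In both runs, the output is the same function of $Y$. Pass from one run to the other by changing the size of one unrequested slot at a time.

For a slot $i$ of level $\lambda$, apply Lemma 2(c) on $I_\lambda$. By (P1), the masks of other levels and the $Z_l$ outside $I_\lambda$ are independent of the variables in that lemma. Including them cannot increase total variation, so this change costs at most $8\cdot2^{-k}a_i^\lambda$.

Summing over slots, averaging, and using (8) and (9), we find
$$d\big(\mathrm{Sim}(\mathrm{FS}_n(z)),\mathcal A(\sigma_0)\big)\le\frac\delta4+8\cdot2^{-k}\frac{LS}\eta\le\frac\delta2 .$$
By (6), replacing $\sigma_0$ with $\sigma$ costs at most another $\delta/4$. ■

### B. The Rate $S/\varepsilon$ Is Nearly Optimal

A sketch can make flows of a common size cancel, and spend all its memory on the rest. This gains the factor $1/\varepsilon$ that Theorem 1 allows.

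*Theorem 2:* Let $W$ be an odd prime, $1/\varepsilon\ge21$ an integer, and $N$ a multiple of $(W-1)/\varepsilon$. There is a linear sketch with $O(W\log(W/\varepsilon))$ bits that $\mathrm{FS}_n$ does not $(\varepsilon,0.1)$-simulate for any $n\le(W-1)/(400\varepsilon)$.

For $W\ge1/\varepsilon$, this gives $S=\Theta(W\log W)$ and a requirement of $\Omega(S/(\varepsilon\log S))$ sampled flows. For fixed $W$ and $\varepsilon\to0$, the required sample is exponential in the memory, so the perturbation in Theorem 1 cannot be dispensed with.

*Proof:* Choose $h=625\cdot21\,W/\varepsilon$ keys independently and uniformly. Let $v\in\mathbb F_W^h$ list their sizes modulo $W$. A residue determines a size in $[W]$, and size $W$ gives residue zero.

Put $s=25\cdot21\,\varepsilon h=O(W)$. The sketch stores $\mathbf Hv$, where $\mathbf H$ is a uniformly random matrix over $\mathbb F_W$ with $t$ rows, and $t$ is least with $W^t\ge50(hW+1)^s$. This takes $O(W\log(W/\varepsilon))$ bits. The decoder finds a vector with at most $s$ nonzero entries that is consistent with the sketch, and outputs its empirical size distribution.

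Suppose $\theta_W\ge1-21\varepsilon$. There are three sources of failure.

- By Markov's inequality, $v$ has more than $s$ nonzero entries with probability at most $0.04$.
- There are at most $(hW+1)^s$ sparse vectors, so another one has the same sketch with probability at most $0.02$.
- The empirical distribution of the chosen flows has expected distance from $\theta$ at most $\sum_{j<W}\sqrt{\theta_j/h}\le\varepsilon/25$. The distance therefore exceeds $\varepsilon$ with probability at most $0.04$.

So the output is within $\varepsilon$ of $\theta$ with probability at least $0.9$. An $(\varepsilon,0.1)$-simulator would consequently estimate $\theta(z)$ within $2\varepsilon$, with probability at least $0.8$, whenever $\theta_W(z)\ge1-20\varepsilon$.

Let $r=(W-1)/2$. For each $j\in[r]$, choose one of the sizes $2j-1$ and $2j$ by a fair coin, and give it to $20\varepsilon N/r$ flows. All other flows have size $W$. Guess each coin by comparing the two estimated masses.

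If $n\le r/(200\varepsilon)$, the sample misses any given group of flows with probability at least $0.9$. The expected number of wrong guesses is then at least $0.45r$.

On the other hand, each wrong guess contributes at least $10\varepsilon/r$ to the total variation error. An estimate within $2\varepsilon$ makes at most $0.2r$ wrong guesses, so their expected number is at most $0.2r+0.2r=0.4r$. This is a contradiction. ■

### C. Comparison with Deletions and Several Passes

Now consider algorithms for streams of $\pm1$ updates to a vector in $\mathbb Z^N$. The task may depend on flow identities, so the simulator chooses which counts to read.

*Theorem 3:* Let $P,S,W\ge1$ be integers, let $\varepsilon,\delta\in(0,1/2]$, and put $M=PS+\log_2(1/(\varepsilon\delta))$. For every $P$-pass, $S$-bit algorithm $\mathcal A$ on such streams, there is a randomized procedure that reads at most $CPM/\varepsilon$ coordinates of an input $u\in\{0,\dots,W\}^N$, in at most $2P-1$ adaptive rounds, with the following property. For every $u$ there is a random stream $\sigma$, independent of the coins of $\mathcal A$, such that

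1. $\sigma$ has at most $CWM^2/\varepsilon$ updates per coordinate;
2. its final vector differs from $u$ in at most $\varepsilon N$ coordinates, where it may lie outside $\{0,\dots,W\}$;
3. the output of the procedure is within total variation distance $\delta$ of $\mathcal A(\sigma)$.

The proof is in Appendix B. For one pass, the procedure is nonadaptive.

## IV. Consequences for Estimation

Let $\mathcal L(\theta,a)\in[0,1]$ be the loss of an answer $a$. Assume that it is 1-Lipschitz in $\theta$ for total variation. Examples are the error in estimating $\theta$ itself, a family of tail probabilities, or the distance from $\theta$ to any fixed family of traffic models.

Let $\mathcal R_{\rm FS}(n)$ be the minimax expected loss of estimators based on $\mathrm{FS}_n$. Let $\mathcal R(S)$ be that of $S$-bit methods, with the maximum taken over all streams.

*Corollary 1:* With $n$ as in Theorem 1,
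$$\mathcal R\big(n\lceil\log_2(W+1)\rceil\big)\ \le\ \mathcal R_{\rm FS}(n)\ \le\ \mathcal R(S)+\varepsilon+\delta .$$

*Proof:* For the first inequality, choose $n$ keys with the free coins and count their packets. For the second, apply $\mathrm{Sim}$ to a nearly optimal method. Replacing $\theta(\sigma)$ by $\theta(z)$ costs at most $\varepsilon$, and replacing $\mathcal A(\sigma)$ by the simulated output costs at most $\delta$. ■

Lower bounds from statistics now apply to all one-pass methods.

*Corollary 2:* Let $\Phi$ be a 1-Lipschitz real functional of distributions on $[W]$, and let $\varepsilon\le1/2$. Suppose that estimating $\Phi(p)$ within $3\varepsilon$, with probability $2/3$ for every $p$, requires $n^*$ independent samples. Let $N\ge25W/\varepsilon^2$. Then any $S$-bit method that estimates $\Phi(\theta)$ within $\varepsilon$, with probability $0.9$ on every stream, satisfies
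$$n^*\le C\left(\frac S\varepsilon+\frac{\log^3(Sw/\varepsilon)\,\log W}{\varepsilon^3}\right).$$

*Proof:* Draw the $N$ flow sizes independently from $p$, so that the sampled flows are independent samples from $p$. We have $\mathbb E\,d(\theta(z),p)\le\frac12\sqrt{W/N}\le\varepsilon/10$. Hence $d(\theta(z),p)\le\varepsilon$ with probability at least $0.9$. The simulator of Theorem 1 with $\delta=0.1$ then estimates $\Phi(p)$ within $3\varepsilon$ with probability at least $0.7$. ■

For instance, let $\Phi(p)$ be the distance from $p$ to the uniform law on $[W]$. For a sufficiently small constant $\varepsilon$, it is known that $n^*=\Omega(W/\log W)$ [21], [22]. Corollary 2 gives $S=\Omega(W/\log W)$ for $N\ge25W/\varepsilon^2$, although the answer is a single number required only to constant accuracy.

## V. Conclusions

For tasks on the flow size distribution that tolerate changes to an $\varepsilon$ fraction of the flows, flow sampling can match every one-pass method that works for all packet orders. It needs $O(1/\varepsilon)$ sampled flows per bit of the method's memory, plus a pilot sample that grows only polylogarithmically with $S$ and $W$. The rate is attained by a linear sketch, up to a logarithmic factor. At fixed tolerance, then, no sketch or hybrid can save more than logarithmic factors in memory over flow sampling.

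We have not determined the best size of the pilot sample, or whether the factor $\log S$ between Theorems 1 and 2 can be removed. We also leave open a near-linear simulation for several passes without deletions.

## Appendix

### A. Proof of Lemma 1

Fix a real, even Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$C_0=\max(1,\|\varphi'\|_1),\quad s=C_0b/\eta,\quad r=\lceil\log_2(4/\gamma)\rceil,\quad a=2rs,\quad\rho=\lceil4rC_0/\eta\rceil .$$
On $\mathbb Z$, define kernels of de la Vallée Poussin and Jackson type:
$$V(x)=\frac1s\varphi\Big(\frac xs\Big),\qquad\mu(x)\propto\left(\frac{\sin(x/a)}{x/a}\right)^{2r}.$$
By Poisson summation, the Fourier series of $\mu$ on $[-\pi,\pi]$ vanishes outside $[-1/s,1/s]$, and that of $V$ equals $1$ on $[-1/s,1/s]$. Hence $V*\mu=\mu$.

The unnormalized weights of $\mu$ are at least $2^{-r}$ for $|x|\le a$, so their sum is at least $a2^{-r}$. Since $\rho b$ is an integer and $\rho b\ge2a$, their sum over $|x|>\rho b$ is at most
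$$2\int_{2a}^\infty(a/x)^{2r}dx\le4a\,4^{-r}.$$
The ratio is at most $4\cdot2^{-r}\le\gamma$, which proves property 3.

Let $V_u(x)=V(x-u)$ and $g=\sum_{v=0}^{b-2}|V_{v+1}-V_v|$. Then $\|g\|_1\le b\|\varphi'\|_1/s\le\eta$, and $g\ge|V_u-V|$ pointwise for $0\le u<b$. With $e_u$ the unit mass at $u$, set
$$T_u=\frac{e_u+g-(V_u-V)}{1+\|g\|_1}.$$
This is nonnegative and has total mass one. It gives $u$ mass at least $1/(1+\eta)\ge1-\eta$, which is property 1. Finally, $V_u*\mu=e_u*\mu$, so
$$T_u*\mu=\frac{g*\mu+\mu}{1+\|g\|_1}$$
does not depend on $u$. ■

### B. Proof of Theorem 3

Put $\Delta=PS$, $\eta=\varepsilon/9$, and
$$k=\Delta+\Big\lceil\log_2\frac{64P\Delta}{\eta\delta}\Big\rceil,\quad \ell=\Delta+\ln\frac{8P(k+1)}\delta,\quad K=8(\Delta+\ell),\quad q=\lceil2K/\eta\rceil .$$
Then $k,\ell=O(M)$ and $q=O(M/\varepsilon)$. If $N\le q$, read all of $u$ and run $\mathcal A$ on a stream that inserts it. Assume $N>q$. Apply Lemma 1 with $b=W+1$ and $\gamma=\eta/(2k)$, and put $R=\rho b$ and $H=2kR=O(WM^2/\varepsilon)$.

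**The stream.** Draw $X^1,\dots,X^{2k}\sim\mu^N$ and $Z_i\sim T_{u_i}$, all independently. Let $E$ contain each coordinate independently with probability $\eta$, and put $Y=(Z_i-\sum_jX^j_i)_{i\notin E}$.

Batch $j$ adds $R+X_i^j$, clipped to $[0,2R]$, to each coordinate $i$. A closing batch adds $Y_i-H$, clipped to $[-2H,W]$, to each $i\notin E$. Call this stream $\sigma_0$.

Coordinate $i$ ends at $u_i$ unless it is erased, or $Z_i\ne u_i$, or one of its masks is clipped. As in Step 3 above, these cases are covered by independent events of a common probability at most $3\eta$. By (1), more than $\varepsilon N$ of them occur with probability at most $2e^{-N\eta}\le\delta/4$. On that event, replace $\sigma_0$ by a stream that inserts $u$. The result is $\sigma$, and it remains to simulate $\mathcal A(\sigma_0)$ within $\delta/2$.

**Transcripts.** Fix the coins. Split each pass into two *phases*. The first consists of batches $1,\dots,k$. The second consists of batches $k+1,\dots,2k$ and the closing batch. In each phase, call the $k$ masking batches that are not read *silent*.

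Let $\tau_t$ list the states after all batches read up to the end of phase $t$. A given transcript $\tau$ occurs exactly when each $X^j$ lies in a set $A_j(\tau)$ and $(E,Y)$ lies in a set $A_*(\tau)$. These sets consist of the inputs that produce the transitions recorded for the corresponding batch. Put
$$\omega(\tau)=\prod_{j=1}^{2k}\mu^N(A_j(\tau)).$$
Only transcripts with $\omega(\tau)>0$ matter. Given $E$, the probability of $\tau$ is
$$p_u(\tau\mid E)=\omega(\tau)\Pr\big((E,Y)\in A_*(\tau)\big),\tag{10}$$
where on the right the $X^j$ are independent and conditioned on $A_j(\tau)$.

Suppose we prescribe the states after the closing batches, which can be done in at most $2^\Delta$ ways. For each prescription, $\omega$ is a probability law on transcripts through phase $t$, namely that of the run in which these states are imposed. In that run, once the other masks are fixed, the possible sets $A_j$ form a partition into at most $2^\Delta$ parts. Writing $D_j=\ln(1/\mu^N(A_j))$, we conclude that
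$$\sum_{\tau_t}\omega\le2^\Delta,\qquad\sum_{\tau_t}\omega D_j\le2^\Delta\Delta,\qquad\sum_{\tau_t:\,D_j>\Delta+\ell}\omega\le2^\Delta e^{-\ell}.\tag{11}$$

**The procedure.** Draw $E$. At phase $t$, perform the scan of Section II-C on $[N]$, using the $k$ laws obtained by conditioning $\mu^N$ on $A_j(\tau_{t-1})$ for the silent batches $j$. Let $J_t$ be the set of live indices, and abort if $|J_t|>q$.

Otherwise read $u$ on $J_t$, and let $u^t$ equal $u$ on $J_t$ and $0$ elsewhere. Draw $\tau_t$ from $p_{u^t}(\,\cdot\mid\tau_{t-1},E)$, aborting if this is undefined. At the end, return the output associated with the last state. Since $J_1$ is empty, there are at most $2P-1$ rounds, each with at most $q$ reads.

**The query limit.** Suppose $D_j\le\Delta+\ell$ for all silent $j$. By Lemma 2(a), the event $|J_t|>q$ requires that at most $K$ of the first $q$ live indices be erased. For an independently drawn $E$, a Chernoff bound gives this probability at most $e^{-q\eta/8}\le e^{-\ell}$.

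In the true run, $E$ and $\tau_{t-1}$ are dependent, but $p_u(\tau_{t-1}\mid E)\le\omega(\tau_{t-1})$ by (10). By (11), the probability in the true run that some $J_t$ is too large is therefore at most
$$2P\,2^\Delta(k+1)e^{-\ell}\le\delta/4 .$$

**The simulation error.** The sets $A_j$ of the silent batches do not change during phase $t$. Apply Lemma 2(c) to those batches, one coordinate at a time, treating the other masks as independent additive noise. By (10), every extension $\tau_t$ of $\tau_{t-1}$ satisfies
$$\big|p_u(\tau_t\mid E)-p_{u^t}(\tau_t\mid E)\big|\le\omega(\tau_t)\,8\cdot2^{-k}\sum_ia_i .$$
Average over $E$ using Lemma 2(b), and sum over all $\tau_t$ using (11). The total is at most $8\cdot2^{\Delta-k}\Delta/\eta$.

For nonzero nonnegative vectors $p$ and $p'$,
$$\|p\|_1\;d\big(p/\|p\|_1,\ p'/\|p'\|_1\big)\le\|p-p'\|_1 .$$
The same bound holds for $p'=0$ if the distance is taken to be one. Apply it to the probabilities of the extensions of each $\tau_{t-1}$, and couple the procedure to the true run phase by phase. Apart from the query limit, the two runs separate with probability at most
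$$2P\cdot8\cdot2^{\Delta-k}\Delta/\eta\le\delta/4 .$$
Adding the probability of exceeding the query limit gives the required $\delta/2$. ■
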